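# The Number of Bidding Rounds Needed for Energy Sharing to Match Centralized Dispatch

Claude

*Autonomous unpublished manuscript*

**Abstract**—In an energy sharing market, the operator knows the network and each user knows only its own constraints. With unlimited bidding, such a market is known to be as flexible as centralized dispatch. This paper determines how much bidding is needed when the constraints are convex and the users are not strategic. For a single period, convex disutilities and a known bound on equilibrium prices, we give a process of scalar prices and bids that reduces the average excess disutility and mismatch to $\epsilon$ in $O(\log(1/\epsilon))$ rounds. This bound is independent of the network, the number of users and the curvature of the disutilities. No deterministic price–bid process has a better worst-case order.

For a fixed number $T\ge2$ of coupled periods and bids of $B$ bits, we ask the market to absorb every centrally absorbable renewable profile with a mismatch of at most $\epsilon$ per user. Up to powers of $\log(1/\epsilon)$, the worst-case number of rounds is $1+\epsilon^{-(1-2/T)}B^{-2/T}$. With short bids, two periods therefore need only polylogarithmically many rounds, while three need about $\epsilon^{-1/3}$. The lower bound covers all mechanisms, including randomized ones. It is attained on specially constructed, very large meshed DC networks with operator-owned resources.

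## Nomenclature

### A. Indices, Sets, and Functions

| Symbol | Meaning |
|---|---|
| $k$ | User index |
| $X_k,\ f_k$ | Private net-demand set and disutility of user $k$ |
| $\mathcal Y$ | Schedules that the network can serve |
| $W_c$ | Absorbable region of centralized dispatch |
| $\mathbb B$ | Euclidean unit ball in $\mathbb R^T$ |

### B. Parameters

| Symbol | Meaning |
|---|---|
| $n,\ T$ | Numbers of users and periods |
| $r,\ B$ | Number of rounds and bits per bid |
| $\epsilon,\ \Lambda$ | Tolerance in $(0,1/2]$, and $\Lambda=\log_2(2/\epsilon)$ |

### C. Decision Variables

| Symbol | Meaning |
|---|---|
| $q_k,\ x_k$ | Scheduled and actual net demand of user $k$ |
| $\lambda_k,\ b_k$ | Sharing price and bid of user $k$ |

## I. Introduction

A microgrid with many prosumers is hard to dispatch centrally, because the data that determine feasibility are scattered among its users. Energy sharing markets replace data collection by bidding. Chen et al. [1] showed that nothing is lost at equilibrium. Their single-period market attains the centralized disutility, and its *absorbable region*, the set of renewable outputs that it can accommodate, equals the dispatchable region of [2].

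The bidding process in [1] converges under a condition that ties the market sensitivity to the curvature of the disutilities. No rate is given, although the experiments suggest that system size matters little. Multiple periods are left for future work. Since a real market closes after finitely many rounds, two questions remain. Can the number of rounds be bounded independently of the system size? Does the answer change when storage and shiftable loads couple the periods?

Earlier research bearing on these questions falls into two groups. The first designs algorithms. Convergent bidding processes for energy sharing are given in [1], [3]. The alternating direction method has an $O(1/\epsilon)$ iteration bound on general convex problems [4], and its linear rates require further regularity. Proximity scaling [5] depends logarithmically on the accuracy, but also depends on the dimension and the subdeterminants of the constraints. Dong et al. [6] avoid condition numbers for decomposable problems, using a number of sequential oracle calls that is nearly linear in the total dimension.

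The second group proves lower bounds. Those for parallel convex optimization [7], [8] and decentralized first-order methods [9] use high-dimensional functions and restrict how they are accessed. Bounds for arbitrary messages are known for allocating indivisible goods [10] and for linear programs whose parties share one low-dimensional variable [11]. These results do not settle the setting of energy sharing, in which each user has a low-dimensional decision and the operator knows all the coupling constraints.

This paper makes two contributions, both for convex models with users who follow the prescribed bidding rule.

1) **Optimal Single-Period Bidding.** We keep the users' rule from [1] and change how the operator chooses prices. Given a bound on equilibrium prices, $O(\log(1/\epsilon))$ rounds achieve average error $\epsilon$ on every network. No curvature condition is needed. Deterministic price–bid processes need this order even for two users at one bus.

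2) **Flexibility Under Limited Communication.** For every fixed $T\ge2$, we determine the worst-case trade-off among rounds, bid length and per-user mismatch, up to logarithmic factors. For short bids, the exponent of $1/\epsilon$ is exactly $1-2/T$. The upper bound holds for any number of users. The lower bound uses polynomially many users in $1/\epsilon$, on a meshed network with exponentially many auxiliary buses.

Section II treats a single period and Section III treats multiple periods. Section IV constructs the worst cases, and Section V concludes. The longer proofs are in the Appendix.

## II. Energy Sharing in a Single Period

This section states the model for a general horizon and then gives the bidding process for $T=1$.

### A. Problem description

User $k$ has a fixed demand $d_k^f$, an elastic demand in a set $\hat{\mathcal D}_k$, and a renewable output $w_k$, all in $\mathbb R^T$. The user knows its whole profile $w_k$ when bidding starts. Its possible net demands form the private set
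$$X_k=d_k^f-w_k+\hat{\mathcal D}_k .$$
We write its disutility $f_k$ as a function of net demand.

The operator knows the set $\mathcal Y$ of schedules $q=(q_1,\dots,q_n)$ that can be served. This set accounts for power balance, network limits and any resources that the operator owns. Centralized dispatch solves
$$f^*=\min\Big\{\sum_k f_k(q_k):\ q\in\mathcal Y,\ q_k\in X_k\ \forall k\Big\}. \tag{1}$$
Its absorbable region $W_c$ consists of the profiles $w$ for which (1) is feasible. In per-unit quantities, our standing assumption is:

**A1.** Each $X_k\subseteq\mathbb B$ is nonempty, compact and convex. Each $f_k$ is continuous and convex on $X_k$. The set $\mathcal Y\subseteq\mathbb B^n$ is nonempty, compact and convex.

For the rest of this section $T=1$, and we also assume:

**A2.** Problem (1) is feasible and has a multiplier $\lambda^*\in[-\frac12,\frac12]^n$. That is, $\sum_k f_k(x_k)+\lambda^{*\top}(x-q)\ge f^*$ for all $x\in\prod_kX_k$ and $q\in\mathcal Y$.

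In the setting of [1], these multipliers are the equilibrium prices. Thus A2 says that a bound on them is known and has been used to fix the monetary unit.

### B. Mechanism design

In each round of a *price–bid process*, the operator announces one price $\lambda_k$ to each user. As in [1], the user takes it as given and computes
$$x_k(\lambda_k)\in\arg\min_{x\in X_k}\{f_k(x)+\lambda_kx\},\qquad b_k=x_k(\lambda_k)+a\lambda_k , \tag{2}$$
where $a>0$ is the public market sensitivity. The bid therefore reveals the subgradient $-x_k(\lambda_k)$ of the convex, 1-Lipschitz surplus function
$$g_k(\lambda)=\max_{x\in X_k}\{-f_k(x)-\lambda x\}.$$

In Algorithm 1, the operator keeps a reference price $\bar\lambda_k$ and a radius $\sigma_k$ for each user. It collects bids at geometrically increasing distances from $\bar\lambda_k$. Nearby bids are renewed often and distant ones rarely.

---

**Algorithm 1: Multiscale Bidding**

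Set $\bar\lambda_k^1=0$ and $\sigma_k^1=1$ for all $k$. For $t=1,\dots,J$:

1. *Probing.* Let $j_k^t=\lceil\log_2\sigma_k^t\rceil$. Announce the following prices, one per round, treating all users in parallel.
   - Announce $\bar\lambda_k^t\pm\sigma_k^t/2$.
   - For each $i\ge0$ such that $2^i$ divides $t$, let $j^*=\max\{j_k^u:t-2^i<u\le t\}$. Announce $\bar\lambda_k^t\pm2^j$ for all integers $j$ with $j^*\le j\le\min\{2,\,j^*+2i+2\}$.

2. *Estimation.* For $u>\bar\lambda_k^t$, let $\pi_k(u)$ be the smallest price announced so far to user $k$ that is at least $u$. For $u<\bar\lambda_k^t$, let it be the largest that is at most $u$. Using one recorded bid for each such price, define on $[-1,1]$
$$\tilde g_k(\lambda)=-\int_{\bar\lambda_k^t}^{\lambda}x_k(\pi_k(u))\,du .$$

3. *Clearing.* Find a saddle point $(\lambda^t,q^t)$ of
$$\min_{\lambda\in[-1,1]^n}\ \max_{q\in\mathcal Y}\ \sum_k\tilde g_k(\lambda_k)+\lambda^\top q .$$

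4. *Update.* Set $\bar\lambda_k^{t+1}=\frac12(\bar\lambda_k^t+\lambda_k^t)$ and $\sigma_k^{t+1}=\frac12\max\{\sigma_k^t,\ |\lambda_k^t-\bar\lambda_k^t|\}$.

Output $q=q^J$ and $\bar\lambda=\bar\lambda^J$. User $k$ chooses $x_k\in\arg\min_{x\in X_k}\{f_k(x)+|x-q_k|\}$.

---

### C. Properties of the bidding process

**Theorem 1.** Let $T=1$ and assume A1 and A2. With $J=1+\lceil12\ln(20/\epsilon)\rceil$, Algorithm 1 uses at most $22J$ rounds. Its output satisfies $q\in\mathcal Y$, $x_k\in X_k$ and
$$\sum_kf_k(x_k)\le f^*+n\epsilon,\qquad \sum_k|x_k-q_k|\le n\epsilon . \tag{3}$$
At the prices $\bar\lambda$, the users could gain at most $n\epsilon$ in total by replacing $x_k$ with a best response.

Conversely, every deterministic price–bid process that guarantees (3) under A1 and A2 needs at least $\log_3(1/(14\epsilon))$ rounds in the worst case.

Appendix A proves the upper bound, and Section IV-A proves the converse. Replacing $\epsilon$ by $\epsilon/n$ makes the total errors at most $\epsilon$ in $O(\log(n/\epsilon))$ rounds.

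**Remark on relevant works:** Successive piecewise linear approximation is classical in separable optimization [5]. Comparing a model step with a fixed fraction of the step to the optimum is the principle of iterative refinement [12]. Here these ideas are combined with a radius whose approximation error is charged to a decreasing potential. The probing schedule then keeps the number of rounds per step constant on average, simultaneously for all users.

## III. Flexibility over Multiple Periods

We now fix $T\ge2$ and allow arbitrary bidding rules. From here on, constants may depend on $T$.

### A. Absorbable region under limited communication

**Definition 1.** An *$(r,B)$-mechanism* runs for $r$ rounds. In each round, the operator sends a message to every user, and every user replies with $B$ bits. The operator then outputs a schedule. Computation is unrestricted and randomization is allowed.

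**Definition 2.** A schedule is *$\epsilon$-feasible* if $q\in\mathcal Y$ and $\operatorname{dist}(q_k,X_k)\le\epsilon$ for every $k$. A mechanism is *$\epsilon$-flexible* if, whenever $w\in W_c$, it outputs such a schedule with probability at least $2/3$.

An $\epsilon$-flexible market thus absorbs the whole centralized region, provided that each user can cover a residual mismatch of norm $\epsilon$. The network constraints hold exactly.

Let $r_T(\epsilon,B)$ be the least $r$ for which some $(r,B)$-mechanism is $\epsilon$-flexible on all instances satisfying A1, with any number of users.

**Theorem 2.** For each fixed $T\ge2$ there are $c,C>0$ such that, for all $0<\epsilon\le1/2$ and all integers $B\ge1$,
$$\frac{c}{\Lambda}\Big(1+\epsilon^{-(1-2/T)}B^{-2/T}\Big)\ \le\ r_T(\epsilon,B)\ \le\ C\Lambda^4\Big(1+\epsilon^{-(1-2/T)}B^{-2/T}\Big). \tag{4}$$

For bids of polylogarithmic length and $T=2,3,4,24$, the exponents of $1/\epsilon$ are $0$, $1/3$, $1/2$ and $11/12$, respectively. The factor $B^{-2/T}$ shows that longer bids save few rounds when the horizon is long.

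The upper bound is Proposition 1 below. At least one round is necessary, as a single user whose set is one of two opposite unit vectors shows. This gives the lower bound for $T=2$. Together with Proposition 2 in Section IV-B, it gives the lower bound for $T\ge3$.

### B. Sketch-and-cut algorithm

The algorithm has two ingredients. The first is a *sketch* of a user's set. The usual polytope approximation to accuracy $\rho$ takes order $\rho^{-(T-1)/2}$ points. Allowing a dilation about a chosen point saves one dimension.

**Lemma 1.** Let $X\subseteq\mathbb B$ be compact and convex, $y\in X$ and $0<\rho\le1$. There is a compact convex set $P$, described by $O(\rho^{-(T-2)/2}\log^2(2/\rho))$ bits, such that
$$X\subseteq P\subseteq y+2(X-y)+\rho\mathbb B .$$

The second ingredient lets a user disclose few constraints while ensuring that none of its constraints is violated often.

**Lemma 2.** Let $\mathcal V$ be a family of subsets of a finite set $U$. Let $R\ge1$ and $\kappa\ge\max\{1,\ln|\mathcal V|\}$ be integers. Sets $V_1,\dots,V_R\in\mathcal V$ arrive one at a time, each disjoint from all elements selected before its arrival. There is a deterministic rule that selects at most $\kappa R$ elements initially and at most $\kappa$ after each arrival, such that every element of $U$ lies in at most $\log_2(2|U|)$ of the sets $V_i$.

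To apply it, put $\delta=\epsilon/20$ and fix a public $\delta$-net $U$ of the unit sphere with $|U|\le(3/\delta)^T$. For $u\in U$, user $k$ rounds $\max_{x\in X_k}u^\top x$ up to a multiple $h_{k,u}$ of $\delta$. Selecting $u$ means sending the valid *cut* $u^\top x\le h_{k,u}$, which takes $O(\Lambda)$ bits. The family $\mathcal V$ consists of the sets
$$V_k(z)=\{u\in U:u^\top z>h_{k,u}+\delta\},\qquad z\in\mathbb R^T .$$
An arrangement of $|U|$ hyperplanes has at most $(2|U|+1)^T$ faces, so we may take $\kappa=O(\Lambda)$.

---

**Algorithm 2: Sketch and Cut**

Set $\rho=\max\{\epsilon,(\epsilon/B)^{2/T}\}$ and $R=\lceil\rho\log_2(2|U|)/\delta\rceil$. Every vector sent by the operator is rounded to within $\delta$. Long messages are split over several rounds.

Choose any $q\in\mathcal Y$. Repeat the following phase $\lceil\log_2(4/\epsilon)\rceil$ times, and then output $q$.

1. The operator sends $q_k$. User $k$ projects the received vector onto $X_k$ to obtain $y_k$. It sends the sketch $P_k$ about $y_k$, starts the rule of Lemma 2 afresh, and sends the initial cuts.

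2. For $i=1,\dots,R$:
   - The operator chooses any $z^i\in\mathcal Y\cap\prod_kP_k$ that satisfies the cuts received in this phase. If none exists, it declares $w\notin W_c$ and stops.
   - User $k$ receives the rounded vector $\tilde z_k^i$, applies the rule to $V_k(\tilde z_k^i)$, and sends the new cuts.

3. The operator replaces $q$ by $\frac12\big(q+\frac1R\sum_iz^i\big)$.

---

**Proposition 1.** Under A1, Algorithm 2 either outputs an $\epsilon$-feasible schedule or correctly declares $w\notin W_c$. It is deterministic and meets the upper bound in (4), even if the operator's messages are also limited to $B$ bits.

The two lemmas and the proposition are proved in Appendix B.

**Remark on relevant works:** Lemma 1 applies the approximation theorem of Bronshtein and Ivanov [13] to slices of the set. Doubling the weights of violated constraints is due to Clarkson [14], and Assadi [15] used it to obtain a $1/\epsilon$ dependence for matchings. Lemma 2 is an incremental version that retains earlier cuts, so that each iteration needs only $\kappa$ new ones.

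**Remark on possible extensions:** (i) Suppose that (1) remains feasible when each $X_k$ is replaced by $\{x:x+\epsilon\mathbb B\subseteq X_k\}$. Running Algorithm 2 on these smaller sets gives an exactly feasible schedule.

(ii) Disutilities with values in $[0,1]$ can be handled through the rescaled sets $\{(x,\phi):x\in X_k,\ f_k(x)\le\phi\le1\}$. The operator chooses its initial point and every proposal to minimize $\sum_k\phi_k$. Each of these problems relaxes (1), and the output is an average of their solutions. For $w\in W_c$, this yields mismatch at most $\epsilon$ per user and total disutility at most $f^*+n\epsilon$. The upper bound in (4) applies with $T+1$ in place of $T$. We do not claim that this extension is optimal.

## IV. Worst-Case Studies

The cases in this section are analytical and supply the lower bounds.

### A. Simple case with two users

Let $X_1=[0,1]$, $X_2=[-1,0]$ and $\mathcal Y=\{(z,-z):|z|\le1\}$. Let $f_k(x)=-p_kx$, where $p_1,p_2\in(0,\frac12)$ are private. Then $f^*=-\max\{p_1-p_2,0\}$, and A2 holds with $\lambda^*=(p_1,p_1)$.

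At a price different from $p_k$, a bid reveals only which side of $p_k$ the price is on. An adversary keeps an open interval that contains no announced price. Each round cuts this interval into at most three pieces, and the adversary keeps the longest. After $r$ rounds, all pairs $(p_1,p_2)$ from an interval of length at least $3^{-r}/2$ give the same bids.

If this length exceeds $7\epsilon$, both $p_1-p_2=7\epsilon$ and $p_1-p_2=-7\epsilon$ are possible. By (3), the output satisfies $-(p_1-p_2)z\le f^*+3\epsilon$. This requires $z\ge4/7$ in the first case and $z\le3/7$ in the second. The converse in Theorem 1 follows. ∎

### B. Meshed microgrid with at least three periods

By a *DC microgrid* we mean a DC power flow network, identical in all periods, with operator-owned dispatchable units and lossless batteries. Each of these resources has interval limits in each period. The net demands of a battery must also sum to zero over the horizon.

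**Proposition 2.** For each fixed $T\ge3$ there is $c>0$ with the following properties.

(i) Suppose that $1\le r\le c\Lambda^{-1}\epsilon^{-(1-2/T)}B^{-2/T}$. Then there is a DC microgrid with $\epsilon^{-O(1)}$ users and $\exp(\epsilon^{-O(1)})$ buses on which no $(r,B)$-mechanism is $\epsilon$-flexible for all private sets satisfying A1.

(ii) If $T\ge5$ and $1\le r\le c\Lambda^{-1}\epsilon^{-(1-4/T)}B^{-2/T}$, then $\exp(O(\Lambda^3))$ buses suffice.

Both statements hold even if the users know the network and see all earlier bids.

For $T\ge5$ and short bids, part (ii) rules out any round bound that is polylogarithmic in both the network size and $1/\epsilon$.

The third period matters because a convex cone in the plane has at most two edges, whereas a cone in $\mathbb R^3$ can have arbitrarily many. An idle user at the apex cannot tell which edge will be needed. We arrange the users in stages so that each stage determines the edges needed in the next. This embeds pointer chasing [16] in a dispatch problem.

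Put $L=r+1$ and $s=\lceil\log_2(8L)\rceil$. There are $L$ stages, each with $2s$ disjoint groups of users. The construction also uses powers of two $K,m\ge2$ and an integer $\nu$, which are chosen in Appendix C.

**Teams.** Take a field $\mathbb F$ of size $p=\max\{K,m\}$, and subsets $A,H\subseteq\mathbb F$ of sizes $K$ and $m$. The $N=mp$ users of a group are indexed by $H\times\mathbb F$. A *team* of slope $\alpha\in A$ is a set
$$\{(\xi,\alpha\xi+\alpha'):\xi\in H\},\qquad\alpha'\in\mathbb F .$$
A group has $M=Kp$ teams. Two teams share at most one user, and each user belongs to exactly one team of each slope.

**Operating modes.** Let $\gamma=c_0K^{-2/(T-2)}$ for a sufficiently small constant $c_0>0$. The unit sphere in $\mathbb R^{T-1}$ contains $K$ points at mutual distances at least $3\sqrt{2\gamma}$. Give each a partner on the sphere at distance $\sqrt{2\gamma}$. This produces unit vectors $u_{\alpha,\beta}$ for $\alpha\in A$ and $\beta\in\{0,1\}$. Distinct vectors have inner product at most $1-\gamma$, with equality for partners. Define the profiles
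$$e_{\alpha,\beta}=\tfrac12(1,u_{\alpha,\beta})\in\mathbb B .$$

**Words.** Let $Q=M^{2s}$ and $Z=Q^\nu$. A *word* is an element of $\mathbb F_Q^\nu$. The parameters will satisfy
$$m\ge\frac{16sL}{\gamma},\qquad \nu\ge4,\qquad 2^8\le\log_2Z\le\frac m8,\qquad K\log_2Z\ge2^9mBr. \tag{5}$$
The Gilbert–Varshamov bound gives at least $2^{m/8}$ binary strings of length $m$ at pairwise Hamming distances at least $m/4$. Fix an injective map $\operatorname{Enc}$ from words to such strings, with positions indexed by $H$.

**Private sets.** Each group has a *table* $\tau$ that assigns a word to each of its teams. Consider a user with first coordinate $\xi$. For each slope $\alpha$, let $\ell$ be its team of that slope and put $\beta_\alpha=\operatorname{Enc}(\tau(\ell))_\xi$. The user's set is
$$X=\operatorname{conv}\big(\{0\}\cup\{e_{\alpha,\beta_\alpha}:\alpha\in A\}\big).$$

**Coupling constraints.** Identify $\mathbb F_Q$ with the $2s$-tuples of teams, and call its elements *pointers*. Fix a pointer $v_1$. A *scenario* assigns a word $\omega_{i,j}$ to group $j$ of stage $i$, for all $i$ and $j$. It determines the pointers
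$$v_{i+1}=\sum_{j=1}^{s}\langle\omega_{i,2j-1},\omega_{i,2j}\rangle\in\mathbb F_Q,\qquad i=1,\dots,L. \tag{6}$$
The pointer $v_i$ selects one team in each group of stage $i$. If the team selected in group $j$ has slope $\alpha$, its member at position $\xi$ is scheduled to consume $e_{\alpha,\beta}$ with $\beta=\operatorname{Enc}(\omega_{i,j})_\xi$. All other users are scheduled at zero.

Let $\mathcal Y$ be the convex hull of the schedules of all scenarios. This set does not depend on the tables.

The *true scenario* uses, at each stage, the table entries of the selected teams. Its schedule is feasible, so centralized dispatch succeeds for every choice of tables. Appendix C shows that any sufficiently accurate schedule reveals the last true pointer, and that $r$ rounds are too few to find this pointer. It then realizes $\mathcal Y$ by a DC microgrid.

## V. Conclusion

For convex models and non-strategic users, the number of rounds needed to approach centralized dispatch can be bounded independently of the size of the microgrid. With one period and a known price bound, every network can be cleared within the order of rounds used by bisection at a single bus. With a fixed number $T\ge2$ of periods and short bids, matching centralized flexibility takes $\epsilon^{-(1-2/T)}$ rounds in the worst case, up to logarithmic factors.

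The hard networks are artificial, and the constants depend on $T$. It remains open here whether radial feeders permit fewer rounds, and whether networks of polynomial size attain the same exponent.

## Appendix

### A. Proof of the upper bound in Theorem 1

***Number of rounds.*** Step $t$ takes at most $2+2\sum_{i:\,2^i\mid t}(2i+3)$ rounds, and this bound is the same for all users. The total is at most
$$2J+2J\sum_{i\ge0}(2i+3)2^{-i}=22J.$$

***Coverage of the announced prices.*** Fix a user and omit its index. The update rule gives
$$j^1=0,\qquad j^{u-1}-1\le j^u\le0,\qquad|\bar\lambda^u-\bar\lambda^{u-1}|\le2^{j^u}.$$
Say that scale $j$ is probed at step $u$ if the second probing rule announces $\bar\lambda^u\pm2^j$.

Fix $t$ and $j$ with $j^t\le j\le2$. Scales $0,1,2$ are probed at step 1, and scale $j^u$ is probed at step $u$. The sequence $j^u$ cannot skip a value when it decreases. Hence there is a last step $t_0\le t$ at which scale $j$ is probed, and $j^u<j$ for $t_0<u\le t$.

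Split $(t_0,t]$ into dyadic intervals $(u-2^i,u]$ with $2^i\mid u$, using at most two of each length. Scale $j$ is not probed at the end of any of them. Throughout an interval of length $2^i$, we therefore have $j^{u'}\le j-2i-3$. Consequently
$$|\bar\lambda^t-\bar\lambda^{t_0}|\le2\sum_{i\ge0}2^i\,2^{j-2i-3}=2^{j-1}.$$
On each side of $\bar\lambda^t$, some announced price thus lies at a distance in $[2^{j-1},3\cdot2^{j-1}]$.

Now let $0<y\le2$. If $y>\sigma^t/2$, choose $j$ with $y\le2^{j-1}<2y$, which implies $j^t\le j\le2$. Otherwise use the prices $\bar\lambda^t\pm\sigma^t/2$. In both cases, on each side of $\bar\lambda^t$ there is an announced price at a distance in
$$[\,y,\ \max\{6y,\sigma^t/2\}\,]. \tag{A.1}$$
In particular, $\tilde g$ is well defined.

***Accuracy of the estimate.*** Omit $t$ as well. Monotonicity of subgradients shows that $\tilde g$ is convex, so the clearing problem has a saddle point. It also gives
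$$\tilde g(\lambda)\ge g(\lambda)-g(\bar\lambda). \tag{A.2}$$
Define
$$\Delta=\tfrac12\big[g(\bar\lambda+\sigma)+g(\bar\lambda-\sigma)\big]-g(\bar\lambda).$$
Writing $g'_\pm$ for the one-sided derivatives, we have
$$2\Delta=\int_0^\sigma[g'(\bar\lambda+y)-g'(\bar\lambda-y)]\,dy\ \ge\ \frac\sigma2\Big[g'_+\big(\bar\lambda+\tfrac\sigma2\big)-g'_-\big(\bar\lambda-\tfrac\sigma2\big)\Big].$$
For $\mu\in[\bar\lambda,1]$, (A.1) and a change of variable give
$$6\,\tilde g\Big(\frac{5\bar\lambda+\mu}6\Big)\le\int_0^{\mu-\bar\lambda}g'_+\big(\bar\lambda+\max\{y,\sigma/2\}\big)\,dy\le g(\mu)-g(\bar\lambda)+2\Delta. \tag{A.3}$$
By symmetry, the inequality between the outer terms also holds for $\mu\in[-1,\bar\lambda]$.

***Contraction.*** Define
$$G(\lambda)=\sum_kg_k(\lambda_k)+\max_{q\in\mathcal Y}\lambda^\top q,\qquad F(q)=\sum_k\min_{x\in X_k}\{f_k(x)+|x-q_k|\}.$$
Weak duality gives $G\ge-f^*$. Assumption A2 gives $G(\lambda^*)=-f^*$ and $F\ge f^*$ on $\mathcal Y$. By the minimax theorem,
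$$\min_{\mu\in[-1,1]^n}\Big\{\sum_kg_k(\mu_k)+\mu^\top q\Big\}=-F(q).$$

Put $E^t=G(\bar\lambda^t)+f^*$, $D^t=\sum_k\Delta_k^t$ and $\Phi^t=E^t+D^t$. Both $E^t$ and $D^t$ are nonnegative. By (A.2) and the saddle point property, every $\lambda\in[-1,1]^n$ satisfies
$$G(\lambda^t)\le\sum_k\big[g_k(\bar\lambda_k^t)+\tilde g_k(\lambda_k)\big]+\lambda^\top q^t .$$
Take $\lambda=(5\bar\lambda^t+\mu)/6$, apply (A.3), and minimize over $\mu$. This gives $G(\lambda^t)\le\frac56G(\bar\lambda^t)-\frac16F(q^t)+\frac13D^t$, and hence
$$\big[G(\lambda^t)+f^*\big]+\tfrac16\big[F(q^t)-f^*\big]\le\tfrac56\Phi^t. \tag{A.4}$$
Both brackets are nonnegative.

For each user, the two points $\bar\lambda^{t+1}\pm\sigma^{t+1}$ take one of two forms. Either they are the midpoints between $\lambda^t$ and $\bar\lambda^t\pm\sigma^t$, or they are $\bar\lambda^t$ and $\lambda^t$. In both cases, convexity gives
$$g(\bar\lambda^{t+1})+\Delta^{t+1}\le\tfrac12\big[g(\bar\lambda^t)+\Delta^t\big]+\tfrac12g(\lambda^t).$$
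Summing over users, and using the convexity of $\max_{q\in\mathcal Y}\lambda^\top q$ and (A.4), we obtain
$$\Phi^{t+1}\le\tfrac12\Phi^t+\tfrac12\big[G(\lambda^t)+f^*\big]\le\tfrac{11}{12}\Phi^t .$$
Initially, $E^1\le2\|\lambda^*\|_1\le n$ and $D^1\le n$. Thus $\Phi^J\le n\epsilon/10$, and (A.4) gives $F(q)\le f^*+n\epsilon/2$.

Since $F(q)=\sum_kf_k(x_k)+\|x-q\|_1$, the first inequality in (3) follows. Assumption A2 gives $\frac12\|x-q\|_1\le F(q)-f^*$, which proves the second. Finally, the total gain from best responses is
$$\sum_k\big[f_k(x_k)+\bar\lambda_kx_k+g_k(\bar\lambda_k)\big]\le F(q)+G(\bar\lambda)\le6\Phi^J\le n\epsilon.\qquad∎$$

### B. Proofs of Lemmas 1 and 2 and Proposition 1

***Proof of Lemma 1.*** We use the following theorem [13]. For $0<\eta\le1$, every nonempty compact convex subset of a ball of radius 2 in $\mathbb R^d$ contains $O_d(\eta^{-(d-1)/2})$ points whose convex hull is within Hausdorff distance $\eta$ of it. For $d=1$, the endpoints suffice.

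Let $D=X-y\subseteq2\mathbb B$ and $\eta=\rho/4$. For each $\sigma\in\{1,\frac12,\frac14,\dots\}$ with $\sigma\ge\eta/(2\sqrt T)$, intersect $D$ with each facet of $[-\sigma,\sigma]^T$. Apply the theorem with $d=T-1$ to each nonempty intersection. Let $S\subseteq D$ be the convex hull of the origin and all the points obtained. There are $O(\rho^{-(T-2)/2}\log(2/\rho))$ such points.

Suppose that $x\in D$ and $\|x\|\ge\eta$. One of the listed values of $\sigma$ satisfies $\sigma\le\|x\|_\infty\le2\sigma$. Since $0\in D$, the point $\sigma x/\|x\|_\infty$ lies in one of the intersections, and hence in $S+\eta\mathbb B$. It follows that $x\in2S+2\eta\mathbb B$. The same inclusion is immediate when $\|x\|<\eta$.

Round the points generating $y+2S$ to within $\eta$, using $O(\log(2/\rho))$ bits each. Let $S'$ be their convex hull, and put $P=S'+3\eta\mathbb B$. Then $X\subseteq P\subseteq y+2D+4\eta\mathbb B$. ∎

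***Proof of Lemma 2.*** Maintain a measure $\mu$ on $U$, the selected set $S$, and the potential
$$\Psi=\sum_{V\in\mathcal V:\ V\cap S=\emptyset}\exp\big(\kappa R\,\mu(V)\big).$$
Start with $\mu=0$ and $S=\emptyset$, so that $\Psi\le e^\kappa$.

Suppose that a nonzero measure $\mu'$ of mass at most $1/R$ is added to $\mu$. Draw $\kappa$ independent elements from $\mu'/\mu'(U)$. They all miss a given $V$ with probability at most $\exp(-\kappa R\mu'(V))$. Some choice of at most $\kappa$ new elements therefore keeps $\Psi$ from increasing. We always select the first such choice in a fixed order. Since $\Psi\le e^\kappa$, every $V\in\mathcal V$ disjoint from $S$ has $\mu(V)\le1/R$.

Initially, add the uniform probability measure in $R$ equal parts. When $V_i$ arrives, double $\mu$ on $V_i$, which adds mass at most $1/R$. At the end, $\mu(U)\le2$. An element lying in $j$ of the sets has weight $2^j/|U|$, so $j\le\log_2(2|U|)$. ∎

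***Proof of Proposition 1.*** Every sketch and cut of user $k$ contains $X_k$, so a declaration that $w\notin W_c$ is correct. Otherwise, $q$ stays in $\mathcal Y$ by convexity.

Fix a phase and a user, and omit the user index. Let $h(u)=\max_{x\in X}u^\top x$ and $\bar z=\frac1R\sum_iz^i$. Each proposal satisfies the cuts already sent and is rounded to within $\delta$. Thus $V(\tilde z^i)$ contains no selected element, and Lemma 2 applies.

Fix $u\in U$ and put $\sigma=h(u)-u^\top y\ge0$. By Lemma 1, every proposal satisfies
$$u^\top z^i\le h(u)+\sigma+\rho .$$
By Lemma 2, all but $\log_2(2|U|)$ proposals also satisfy $u^\top z^i\le h(u)+3\delta$. The choice of $R$ now gives $u^\top\bar z\le h(u)+\sigma+4\delta$. Averaging with $y$ cancels $\sigma$:
$$u^\top\frac{y+\bar z}2\le h(u)+2\delta .$$
Both $X$ and $(y+\bar z)/2$ lie in $\mathbb B$. Passing from the net to all unit vectors therefore costs at most $2\delta$, and $\operatorname{dist}((y+\bar z)/2,X)\le4\delta$.

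If $\operatorname{dist}(q,X)=e$ at the start of the phase, then $\|q-y\|\le e+2\delta$. At the end of the phase, the distance is at most $e/2+5\delta$. Starting from $e\le2$, the final distance is at most $\epsilon/2+10\delta=\epsilon$.

In each phase, the sketches take $O(1+\Lambda^2\rho^{-(T-2)/2}/B)$ rounds. All other messages take $O(R\Lambda^2)=O(\Lambda^3\rho/\epsilon)$ rounds, even when $B=1$. There are $O(\Lambda)$ phases. By the choice of $\rho$, both $\rho/\epsilon$ and $\rho^{-(T-2)/2}/B$ are at most $1+\epsilon^{-(1-2/T)}B^{-2/T}$. This proves the upper bound in (4). ∎

### C. Proof of Proposition 2

Steps 1–3 show that no $(r,B)$-mechanism is $\epsilon$-flexible on $\mathcal Y$ if (5) holds and
$$\epsilon\le\frac{\gamma}{100\,sL}. \tag{C.1}$$
Step 4 chooses the parameters, and Step 5 builds the network. Throughout, $v_i$ denotes the true pointer at stage $i$.

***Step 1: An $\epsilon$-feasible schedule reveals $v_{L+1}$.*** Write such a schedule $q$, in any way, as the expected schedule of a random scenario. Let $\eta_i$ be the probability that the $i$-th pointer of this scenario differs from $v_i$. Then $\eta_1=0$.

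Fix a group in stage $i$. Let $\ell$ be its true team and $\alpha$ the slope of $\ell$. For a member $k$ of $\ell$ with bit $\beta_\alpha$, define
$$\psi_k=2\big(-(1-\gamma),\ u_{\alpha,1-\beta_\alpha}\big).$$
Its inner product with a profile is:

- $0$ for the correct mode $e_{\alpha,\beta_\alpha}$ and for the zero profile;
- $\gamma$ for the partner mode $e_{\alpha,1-\beta_\alpha}$;
- in $[-2,0]$ for every other mode.

Thus $\psi_k^\top x\le0$ on $X_k$. Since $\|\psi_k\|\le3$,
$$\sum_{k\in\ell}\psi_k^\top q_k\le3m\epsilon .$$

Consider the value of this sum for a single scenario. It is zero if the scenario selects $\ell$ with the correct word. It is at least $\gamma m/4$ if the scenario selects $\ell$ with a wrong word, by the distance of the code. It is at least $-2$ if the scenario selects another team, because that team shares at most one user with $\ell$.

The last event has probability at most $\eta_i$. The probability of selecting $\ell$ with a wrong word is therefore at most $8\eta_i/(\gamma m)+12\epsilon/\gamma$. A union bound over the $2s$ groups, together with (5), gives
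$$\eta_{i+1}\le\Big(1+\frac1L\Big)\eta_i+\frac{24s\epsilon}\gamma .$$
By (C.1), $\eta_{L+1}\le24(e-1)sL\epsilon/\gamma<1/2$. The operator can therefore recover $v_{L+1}$ as the most likely last pointer in any representation of $q$.

***Step 2: Short bids reveal little about a random pointer's successor.*** Suppose that the $2s$ tables of one stage are independent. Suppose also that each is uniform on a set of density at least $2^{-2NBr}$ among all tables. Let $\mathsf P_v$ be the law of the next true pointer when the current pointer is $v$, and let $\mathsf U$ be uniform on $\mathbb F_Q$. We claim that
$$\mathbb E_{v\sim\mathsf U}\|\mathsf P_v-\mathsf U\|_1\le2^{-s}. \tag{C.2}$$

Consider one table $\tau$. By subadditivity of entropy and (5), the average entropy of $\tau(\ell)$ over the teams is at least
$$\log_2Z-\frac{2NBr}M=\log_2Z-\frac{2mBr}K\ge(1-2^{-8})\log_2Z .$$
Call a value of $\tau(\ell)$ *heavy* if its probability exceeds $Z^{-3/4}$. Let $\zeta_\ell$ be the total probability of the heavy values. There are at most $Z^{3/4}$ of them, so the entropy of $\tau(\ell)$ is at most $1+(1-\zeta_\ell/4)\log_2Z$. Since $\log_2Z\ge2^8$, the average of $\zeta_\ell$ is at most $1/32$.

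Next we use the inner product argument of Chor and Goldreich [17]. Take the two independent words in one summand of (6), with heavy masses $\zeta$ and $\zeta'$. Let $\mu$ and $\mu'$ be their laws with the heavy values deleted, without renormalization. Then $\|\mu\|_2,\|\mu'\|_2\le Z^{-3/8}$. For a nontrivial additive character $\chi$ of $\mathbb F_Q$, the matrix $(\chi(\langle\omega,\omega'\rangle))$ has orthogonal rows of norm $\sqrt Z$. Hence
$$\Big|\sum_{\omega,\omega'}\mu(\omega)\mu'(\omega')\chi(\langle\omega,\omega'\rangle)\Big|\le Z^{-1/4}.$$
By Parseval's identity and the Cauchy–Schwarz inequality, the image of $\mu\times\mu'$ under the inner product is within $\ell_1$ distance $\sqrt Q\,Z^{-1/4}$ of $(1-\zeta)(1-\zeta')\mathsf U$. Since $\nu\ge4$, this distance is at most $Z^{-1/8}\le2^{-32}$.

The law of the summand is thus within $\ell_1$ distance $2(\zeta+\zeta')+2^{-32}$ of $\mathsf U$. Averaged over its two teams, this is less than $1/2$. For probability laws on $\mathbb F_Q$,
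$$\mathsf P*\mathsf P'-\mathsf U=(\mathsf P-\mathsf U)*(\mathsf P'-\mathsf U).$$
So $\|\mathsf P_v-\mathsf U\|_1$ is at most the product of the $s$ distances of the summands. A uniform $v$ selects all teams independently, which proves (C.2).

***Step 3: Each round advances at most one stage.*** Draw all tables independently and uniformly. If an $\epsilon$-flexible mechanism exists, we can fix its randomness so that it succeeds with probability at least $2/3$ over the tables.

Let $\Pi_t$ denote all bids of the first $t$ rounds. Since $\mathcal Y$ is fixed, the operator's messages are functions of earlier bids. For each group, let $\mathcal A^t$ be the set of tables that would produce its observed bids in response to $\Pi_0,\dots,\Pi_{t-1}$. The tables producing $\Pi_t$ form the product of these sets. Given $\Pi_t$, the tables are therefore independent and uniform on them.

With the other tables fixed, the sets $\mathcal A^t$ of one group partition its table space into at most $2^{NBr}$ classes. Hence $\mathcal A^t$ has density below $2^{-2NBr}$ with probability at most $2^{-NBr}$.

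Let $\mathcal H_t$ consist of $\Pi_t$ and all tables of stages $1,\dots,t$. It determines $v_{t+1}$. For $0\le t\le r$, let $\theta_t$ be the expected total variation distance between $\mathsf U$ and the law of $v_{t+2}$ given $\mathcal H_t$. This distance lies in $[0,1]$. It depends only on $v_{t+1}$ and on the sets $\mathcal A^t$ of stage $t+1$.

For $t=0$ these sets are unrestricted, so the distance does not depend on the pointer. Thus (C.2) gives $\theta_0\le2^{-s}$.

For $t\ge1$, condition on $\mathcal H_{t-1}$. Then $v_{t+1}$ is a function of the tables of stage $t$. The sets $\mathcal A^t$ of stage $t+1$ are functions of the tables of stage $t+1$. These two objects are conditionally independent. Replacing $v_{t+1}$ by an independent uniform pointer therefore changes the expectation by at most $\theta_{t-1}$. By (C.2),
$$\theta_t\le\theta_{t-1}+2^{-s-1}+2s\,2^{-NBr}\le\theta_{t-1}+2^{-s},$$
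where we used $N\ge m\ge16s$.

It follows that $\theta_r\le L2^{-s}\le1/8$. No function of $\Pi_r$ can then equal $v_{r+2}=v_{L+1}$ with probability greater than $1/Q+1/8<2/3$. This contradicts Step 1.

***Step 4: Choice of parameters.*** We may take $c\le1$. In both parts of the proposition, $r\le1/\epsilon$ and $Br\le\epsilon^{-T/2}$. In particular, $s=O(\Lambda)$.

For part (i), let $K$ be the least power of two that is at least $2^{13}Br$. Let $m$ be the least power of two satisfying
$$m\ge\max\{K,\ 16sL/\gamma,\ 64s\log_2(Km)\}.$$
Put $\nu=\lfloor m/(8\log_2Q)\rfloor$. Then $\nu\ge4$ and $m/16\le\log_2Z\le m/8$, so (5) holds. Both $m$ and the number of users $2sLN$ are $\epsilon^{-O(1)}$. Moreover,
$$\frac{\gamma}{100sL}=\Omega\big(\Lambda^{-1}(r^TB^2)^{-1/(T-2)}\big).$$
The assumed bound on $r$ gives $(r^TB^2)^{1/(T-2)}\le c/(\Lambda\epsilon)$. Hence (C.1) holds when $c$ is small enough.

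For part (ii), take $\nu=2^8$. Let $m$ be the least power of two that is at least
$$C_0\,(sL)^{(T-2)/(T-4)}(Br)^{2/(T-4)},$$
and let $K$ be the least power of two that is at least $mBr$. For a sufficiently large constant $C_0$, we have $\gamma m\ge16sL$ and $\log_2Z=2^{10}s\log_2K\le m/8$. The remaining conditions in (5) are immediate.

The assumed bound on $r$ gives $m=O(c/\epsilon)$. Since $\gamma/(100sL)\ge0.16/m$, (C.1) again holds for small $c$. The number of users is $\epsilon^{-O(1)}$, and $\log(LQZ^{2s})=O(\Lambda^3)$.

***Step 5: Realization by a DC microgrid.*** Form a layered graph with a node $(i,v)$ for each $i\le L+1$ and each pointer $v$. For $i\le L$ and each tuple of $2s$ words, add an arc from $(i,v)$ to the node given by (6). This arc fixes the profiles of all users in stage $i$.

Scenarios are the paths from $(1,v_1)$ to the last layer. By path decomposition, $\mathcal Y$ is a linear image of the unit flow polytope of this graph, which has $LQZ^{2s}$ arcs.

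Represent the flow on each arc by the period-1 net demand of a dispatchable unit with limits $[0,1]$. For each arc and each period $t\ge2$, add a battery that may operate only in periods 1 and $t$. Require its period-1 net demand to equal the arc flow. Its period-$t$ net demand is then the negative of that flow. Every equation defining $\mathcal Y$ can now be written using net demands from a single period.

Give each equation its own slack unit, whose net demand must equal the left-hand side. Fix this unit at the right-hand side in the relevant period, and leave it free in the others. The equations are now homogeneous and identical in all periods. It remains to enforce them through DC power flow.

Create a reference bus $o$ with a free unit and voltage angle zero. Put each user and each resource above at its own bus $i$. Add a mirror bus $i'$ with a free unit. We will impose $\vartheta_i+\vartheta_{i'}=0$ on the angles, as well as each homogeneous equation with angles in place of net demands. Moving negative coefficients to the mirror buses puts all these equations in the form
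$$\sum_ja_j\vartheta_j=0,\qquad a_j>0 .$$

For each such equation, add a bus with zero injection. Join it to each bus $j$ by a line of susceptance $a_j$, and to $o$ by a line with flow limit zero. The limit forces its angle to be zero, and its power balance is then exactly the required equation.

Finally, join each bus $i$ to $o$ so that all these buses have the same total incident susceptance $\Sigma$. Every neighbor of $i$ has angle zero, so the net demand at $i$ is $-\Sigma\vartheta_i$. The network therefore enforces precisely the required equations on net demands.

All quantities are bounded, so sufficiently large finite limits can be used for the free units and the other lines. The users' admissible schedules are exactly $\mathcal Y$. The number of buses is $O(LQZ^{2s}+n)$, which gives the sizes stated in (i) and (ii). ∎
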